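\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathrm{Round}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact sparsity threshold of gradient methods, and an accelerated variance reduced dual averaging method that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nonzeros a gradient method needs in order to match the best $s$-sparse solution of a regularized empirical risk minimization problem with condition number $\kappa$. The answer is exactly $\lceil\kappa s\rceil$. With this many nonzeros, any relative accuracy is reached with a number of gradient evaluations independent of the dimension. With one nonzero fewer, this is impossible for every randomized algorithm, and with $(1-\delta)\kappa s$ nonzeros the cost is exponential in $s$. The upper bound comes from a new stochastic dual averaging method that evaluates gradients only at sparse points and needs only restricted strong convexity and smoothness. With $\lceil\kappa s/(1-\delta)\rceil$ nonzeros, it converges at the accelerated linear rate of the best variance reduced methods for dense problems. We also find the sharp thresholds for low-rank matrices and for non-strongly convex problems with a sparse minimizer.
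\end{abstract}

\section{Introduction}
This paper is about sparse approximate solutions of
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \Big\{P(x)=F(x)+\lambda\|x\|_1\Big\},\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where the $f_i$ are smooth losses and $\lambda\ge0$. A ridge penalty can be included in the $f_i$, so (\ref{problem}) covers the Lasso and elastic net logistic regression.

Variance reduced gradient methods \cite{JZ,XZ,AZ} solve (\ref{problem}) quickly, but their guarantees often concern an average of iterates, which may be dense. Murata and Suzuki \cite{MS16} designed two dual averaging methods, SVRDA and SADA, that avoid this average. They proved convergence rates, and observed in experiments that the outputs are sparser. Their analysis does not bound the number of nonzeros. This leaves two questions. How sparse can the output of an efficient gradient method be? Does optimal sparsity cost anything in speed?

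Let $x_*$ minimize $P$ among vectors with at most $s$ nonzeros, and let $\kappa$ be the (restricted) condition number of $F$. Iterative hard thresholding matches the value $P(x_*)$ with $O(\kappa^2s)$ nonzeros \cite{JTK}. Axiotis and Sviridenko \cite{AS21,AS22} lowered this to $O(\kappa s)$ at the speed of nonaccelerated gradient descent. They conjectured that no efficient algorithm has a better power of $\kappa$.

We answer both questions in the gradient oracle model.
\begin{itemize}
\item \emph{Exact threshold.} With $k\ge s$ nonzeros, the supremum of the fractions of $P(0)-P(x_*)$ that can be gained at a dimension-free cost is exactly
\[
\min\{1,\ k/(\kappa s)\}.
\]
In particular, $P(x_*)$ can be matched to any accuracy if and only if $k\ge\kappa s$. For $k\le(1-\delta)\kappa s$ and large $d/k$, it takes $(d/k)^{\Omega(s)}$ gradient evaluations. No complexity hypothesis is used.
\item \emph{No loss of speed.} For each fixed $\delta\in(0,1)$, our rounded dual averaging method (RoDA) returns $\lceil\kappa s/(1-\delta)\rceil$ nonzeros after $O((n+\sqrt{n\bar\kappa})\log(\kappa/\varepsilon))$ component gradient evaluations. Here $\bar\kappa$ is the average condition number of the components. The method needs assumptions only at sparse points.
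\item \emph{Other settings.} The threshold for rank is also $\kappa s$. Without strong convexity, if $F$ is $L$-smooth and $P$ has an $s$-sparse minimizer of norm at most $D$, the threshold for additive error $\varepsilon$ is $LsD^2/(8\varepsilon)$ nonzeros. The constant $8$ is sharp as $s\to\infty$.
\end{itemize}

\section{Assumptions and notation}
We write $\|\cdot\|$ for the Euclidean norm and $\Sigma_m$ for the set of vectors with at most $m$ nonzeros. For differentiable $f$, let $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. The assumptions involve a sparsity level $N\ge s$.

\begin{assump}\label{a1}
Each $f_i$ is differentiable, and there is $L_i>0$ such that
\[
0\le D_{f_i}(x,y)\le\frac{L_i}2\|x-y\|^2\qquad(x,y\in\Sigma_N).
\]
\end{assump}
Let $\bar L=\frac1n\sum_iL_i$ and $q_i=L_i/(n\bar L)$.
\begin{assump}\label{a2}
There are constants $0<\mu\le L\le\bar L$ such that
\[
\frac\mu2\|x-y\|^2\le D_F(x,y)\le\frac L2\|x-y\|^2\qquad(x,y\in\Sigma_N).
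\]
\end{assump}
For $N=d$ these are ordinary convexity, smoothness and strong convexity. For $N<d$ they are the restricted conditions of high-dimensional statistics. A component may be a mini-batch, or the whole of $F$.

Put $\kappa=L/\mu$ and $\bar\kappa=\bar L/\mu$. Let $x_*$ minimize $P$ over $\Sigma_s$, and let $\Delta=P(0)-P(x_*)$. We call $x$ a \emph{$\rho$-solution} if $P(0)-P(x)\ge\rho\Delta$. For $\rho=1-\varepsilon$ this means $P(x)\le P(x_*)+\varepsilon\Delta$. An \emph{oracle call} returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. Algorithms know $s$, $\lambda$ and the constants above.

For real $m>0$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, define
\begin{equation}\label{ksupp}
\|z\|_{(m)}^2=\min\Big\{\sum_j\frac{z_j^2}{p_j}:\ p\in[0,1]^d,\ \sum_jp_j\le m\Big\},\qquad
\Omega_m(z)=\frac{\|z\|_{(m)}^2-\|z\|^2}2 .
\end{equation}
This is the $m$-support norm \cite{AFS}, in the variational form of \cite{MPS}. The function $\Omega_m$ is nonnegative and vanishes on $\Sigma_m$. We abbreviate $\Omega=\Omega_s$. For an integer $m$ we also use the norm $\|g\|_{[m]}=\max\{\ip gu:u\in\Sigma_m,\ \|u\|\le1\}$.

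\section{Related work and our contribution}
Dual averaging was brought to sparse stochastic optimization by Xiao \cite{X}. It was combined with variance reduction in \cite{MS16} and accelerated in \cite{MS17,SJM}. These rates do not compare the sparsity of the output with that of $x_*$.

Table \ref{table} lists methods that do make this comparison. Greedy selection needs $O(\kappa s\log(1/\varepsilon))$ nonzeros \cite{SSZ}, and its guaranteed fraction after $k$ steps is $1-e^{-k/(\kappa s)}$ \cite{EKDN}. For iterative thresholding, the order $\kappa^2s$ cannot be improved by changing the thresholding operator \cite{LB}. Momentum versions of hard thresholding have been analyzed for small condition numbers or for quadratic losses \cite{KK,ZYF}. We know of no earlier accelerated rate for matching $P(x_*)$ under Assumptions \ref{a1} and \ref{a2}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}\hline
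Method&Nonzeros&Gradient complexity\\\hline
SVRDA \cite{MS16}&no bound&$\tilde O(n+\bar\kappa)$\\
Hard thresholding \cite{JTK}&$O(\kappa^2s)$&$\tilde O(n\kappa)$\\
SVRG with hard thresholding \cite{LZALH}&$O(\kappa_{\max}^2s)$&$\tilde O(n+\kappa_{\max})$\\
Regularized hard thresholding \cite{AS22}&$O(\kappa s)$&$\tilde O(n\kappa)$\\
\textbf{RoDA}&$\lceil\kappa s/(1-\delta)\rceil$&$\tilde O(n+\sqrt{n\bar\kappa})$\\\hline
\textbf{Any method}&$k<\kappa s$&$\Omega(d)$\\
\textbf{Any method}&$k\le(1-\delta)\kappa s$&$(d/k)^{\Omega(s)}$\\\hline
\end{tabular}
\caption{Here $\delta$ is fixed, $\tilde O$ hides logarithms, and $\kappa_{\max}=\max_iL_i/\mu$. The first row assumes a strongly convex regularizer, and the third converges up to a statistical error. Each method measures the restricted constants at its own sparsity level.}\label{table}
\end{table}

On the negative side, Foster, Karloff and Thaler \cite{FKT} proved that sparse regression is computationally hard even with many extra nonzeros. Lin, Mirrokni and Woodruff \cite{LMW} recently excluded polynomial-time algorithms with $O(\kappa^{1-\gamma}s)$ nonzeros for least squares, assuming a form of the Small-Set Expansion Hypothesis. Our lower bound concerns general smooth losses given by an oracle, so neither result implies the other. In this model the bound is unconditional and locates the threshold to the last coordinate.

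Several of our ingredients are known. Adding $\mu\Omega$ to $P$ is the Boolean relaxation of Pilanci, Wainwright and El Ghaoui \cite{PWE}, who also studied randomized rounding. A mixture of the squared support norm and the squared Euclidean norm appears in \cite{VMYG}. Sparsifying by sampling goes back to Maurey (see \cite{SSZ}). The particular rounding we use is that of Fearnhead and Clifford \cite{FC}, whose probabilities also appear in gradient compression \cite{WWLZ,ATOMO}. Coupling with the snapshot follows \cite{AZ,ZSC}, and the estimate sequence is of the type used in \cite{SJM}. Hiding a random set in a symmetric function is a classical device for submodular lower bounds \cite{NW}.

We add three things. First, the inequality $\Omega_k\le(s/k)\Omega_s$ shows that the term $\mu\Omega$ pays for rounding to $\kappa s$ nonzeros. Second, we keep the whole accelerated iteration sparse. This needs care because accelerated methods accumulate errors \cite{DGN}. We round only the new part of each query point, and we prune the snapshot a little at a time. Third, we construct instances on which the loss from rounding is unavoidable for every algorithm.

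\section{Algorithm description}
\subsection{The rounding step}
For an integer $m\ge1$ we define a random vector $\Rd_m(z)\in\Sigma_m$. If $z\in\Sigma_m$, it equals $z$. Otherwise let $c_m>0$ be the unique number for which
\begin{equation}\label{probs}
p_j=\min\{1,|z_j|/c_m\}\quad\text{satisfies}\quad\sum_jp_j=m .
\end{equation}
Place half-open intervals of lengths $p_1,\dots,p_d$ end to end on $[0,m)$, and draw $U$ uniformly from $[0,1)$. Select the coordinates whose intervals meet $U+\mathbb Z$. Exactly $m$ coordinates are selected, and $j$ is selected with probability $p_j$. The output has entries $z_j/p_j$ on the selected coordinates and zeros elsewhere. Each call uses fresh randomness.

\subsection{The RoDA method}
Fix an integer $k\ge s$ and $\delta\in(0,1)$. The parameters are
\begin{equation}\label{params}
\begin{gathered}
\sigma=\frac{\delta\mu}4,\qquad
\tau=\min\Big\{\frac\delta4,\sqrt{\frac{n\sigma}{20\bar L}}\Big\},\qquad
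\rho_k=\min\Big\{1,\frac{(1-\delta)k}{\kappa s}\Big\},\\
h=\Big\lceil\frac{42\bar L\tau s}\sigma\Big\rceil,\qquad
K=\Big\lceil\frac{19\bar Ls}\sigma\Big\rceil .
\end{gathered}
\end{equation}
The dual averaging step uses the $\sigma$-strongly convex function
\[
\psi(z)=\lambda\|z\|_1+\frac\sigma2\|z\|^2+\frac{\mu-\sigma}2\|z\|_{(s)}^2,
\qquad
\mathcal V(g)=\operatorname*{argmin}_z\{\ip gz+\psi(z)\}.
\]
The map $\mathcal V$ is a thresholding rule. Put $a_j=(|g_j|-\lambda)_+$. Minimizing first over $z$ and then over the weights in (\ref{ksupp}) gives
\[
\mathcal V(g)_j=-\mathrm{sign}(g_j)\min\{a_j/\mu,\ (a_j-c)_+/\sigma\}.
\]
Here $c=0$ if $a\in\Sigma_s$, and otherwise $c$ solves $\sum_j\min\{1,(\mu-\sigma)(a_j-c)_+/(\sigma c)\}=s$. Both $\mathcal V$ and $\Rd_m$ can be computed by sorting. Apart from oracle calls, an inner iteration of Algorithm \ref{alg} therefore takes $O(d\log d)$ operations, and only a constant number of vectors is stored.

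\begin{algorithm}[h]
\caption{RoDA}\label{alg}
\begin{algorithmic}
\REQUIRE $s\le k$, $\delta\in(0,1)$, number of stages $T$.
\STATE $\tilde x_0=0$, $\bar g=\nabla F(0)$, $A=1$, $v_0=\mathcal V(\bar g)$
\FOR{$\ell=1$ to $T$}
\STATE $w_\ell=\tau(1-\tau)^{-\ell}/n$; compute $\nabla F(\tilde x_{\ell-1})$; draw $t_\ell$ uniformly from $\{1,\dots,n\}$
\FOR{$t=1$ to $n$}
\STATE $u_t=(1-\tau)\tilde x_{\ell-1}+\tau\,\Rd_h(v_{t-1})$
\STATE draw $i$ with probability $q_i$
\STATE $g_t=(\nabla f_i(u_t)-\nabla f_i(\tilde x_{\ell-1}))/(nq_i)+\nabla F(\tilde x_{\ell-1})$
\STATE $\bar g\leftarrow(A\bar g+w_\ell(g_t-\mu u_t))/(A+w_\ell)$, \ $A\leftarrow A+w_\ell$
\STATE $v_t=\mathcal V(\bar g)$
\ENDFOR
\STATE $y_\ell=(1-\tau)\tilde x_{\ell-1}+\tau\,\Rd_h(v_{t_\ell})$
\STATE $\tilde x_\ell=\Rd_K(y_\ell)$, \ $\hat x_\ell=\rho_k\Rd_k(\tilde x_\ell)$, \ $v_0\leftarrow v_n$
\ENDFOR
\ENSURE the point $\hat x$ among $\hat x_1,\dots,\hat x_T$ with the smallest value of $P$.
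\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
\subsection{Convergence analysis of RoDA}
\begin{thm}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold with $N\ge\min\{d,167\bar\kappa s/\delta\}$. Then RoDA makes $O(nT)$ oracle calls, all at points of $\Sigma_N$. Its output lies in $\Sigma_k$ and satisfies
\[
\E[P(0)-P(\hat x)]\ \ge\ \min\Big\{1,\frac{(1-\delta)k}{\kappa s}\Big\}\big(1-2\kappa e^{-\tau T/2}\big)\Delta .
\]
\end{thm}
\begin{rem}
Nothing is assumed about $\nabla F(x_*)$ or about the sizes of the entries of $x_*$. The sparsity of the output depends on $\kappa$ and not on $\bar\kappa$. If $F$ is treated as a single component, the required level is $N=O(\kappa s/\delta)$.
\end{rem}
Appendix \ref{appA} contains the proof. The theorem gives an accelerated linear rate as soon as $k$ exceeds $\kappa s$ by a fixed factor.

\begin{cor}[for sparse vectors]\label{rate}
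In the setting of Theorem \ref{main}, let $k=\lceil\kappa s/(1-\delta)\rceil$ and $\varepsilon\in(0,1)$. Then RoDA finds $\hat x\in\Sigma_k$ with $\E P(\hat x)\le P(x_*)+\varepsilon\Delta$ using
\[
O\Big(\Big(\frac n\delta+\sqrt{\frac{n\bar\kappa}\delta}\Big)\log\frac{2\kappa}\varepsilon\Big)
\]
oracle calls.
\end{cor}
For fixed $\delta$, this is the complexity of Katyusha \cite{AZ}, up to the argument of the logarithm. No bound that is uniform in $s$ can improve on it by more than logarithmic factors, because the case $s=d$ is covered by the lower bound of \cite{WS}.
\begin{proof}
Here $\rho_k=1$. Take $T=\lceil(2/\tau)\log(2\kappa/\varepsilon)\rceil$ and note that $1/\tau=\max\{4/\delta,\sqrt{80\bar\kappa/(n\delta)}\}$.
\end{proof}

In the \emph{matrix setting}, $x$ is a $d\times d$ matrix and $\Sigma_m$ is the set of matrices of rank at most $m$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Frobenius and nuclear norms. We apply (\ref{ksupp}) and $\Rd_m$ to the singular values, in a fixed singular value decomposition.

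\begin{cor}[for low-rank matrices]\label{rank}
Theorem \ref{main} and Corollary \ref{rate} hold in the matrix setting.
\end{cor}
In contrast to the low-rank guarantee of \cite{AS22}, the rank of the output does not grow as $\varepsilon\to0$.
\begin{proof}
A convex function that is invariant under permutations and sign changes remains convex when applied to singular values \cite{L}. Hence $\|\cdot\|_{(s)}^2$ is convex. The other statements in Lemma \ref{omega}(a)--(c) concern a single point, and they hold in its singular value decomposition. Part (d) follows from these as before. Lemma \ref{init} holds with the singular values of $\nabla F(0)$ in place of $|\nabla_jF(0)|$, by von Neumann's trace inequality. The rest of Appendix \ref{appA} uses the sets $\Sigma_m$ only through closure under scaling and $\Sigma_a+\Sigma_b\subseteq\Sigma_{a+b}$.
\end{proof}

\subsection{Convergence analysis without strong convexity}
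Suppose now that $P$ has a sparse minimizer but is not strongly convex, as in the $\ell_1$-regularized experiments of \cite{MS16}. Truncation gives the following simple bound. Its interest is that even the constant is optimal, by Theorem \ref{lowns}.

\begin{thm}\label{upns}
Let Assumption \ref{a1} hold with $N=d$, and let $F$ be $L$-smooth with $L\le\bar L$. Suppose that $P$ has a minimizer $x_*\in\Sigma_s$ with $\|x_*\|\le D$, where $D$ is known. Let $k\ge s$, $\delta\in(0,1)$ and $\varepsilon_k=LsD^2/(8k)$. Then $O\big(n\log(2n)+\delta^{-1}\sqrt{n\bar Lk/(Ls)}\big)$ oracle calls suffice to find $\hat x\in\Sigma_k$ with $\E P(\hat x)-P(x_*)\le(1+\delta)^2\varepsilon_k$.
\end{thm}
\begin{proof}
We use Varag \cite[Theorem 1]{LLZ}. For a convex composite finite sum over a closed convex set, started at $0$, it reaches expected error $\varepsilon$ in $O(n\log(2n)+\sqrt{nD_0/\varepsilon})$ calls, where $D_0=O(P(0)-P(x_*)+\bar L\|x_*\|^2)$. The function $t\mapsto P(tx_*)$ is $LD^2$-smooth on $[0,\infty)$ and minimal at $1$. Thus $D_0=O(\bar LD^2)$. Run Varag with $\varepsilon=\delta^2\varepsilon_k$ on the ball $\|x\|_1\le\sqrt sD$, which contains $x_*$. Call the result $x$, and let $\eta=P(x)-P(x_*)$.

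Let $\hat x$ keep the $k$ largest entries of $x$. If $c$ is the $k$th largest magnitude, then
\[
\|x-\hat x\|^2\le c(\|x\|_1-kc)\le\|x\|_1^2/(4k)\le2\varepsilon_k/L .
\]
The $\ell_1$ term of $\phi(t)=P(x+t(\hat x-x))$ is affine for $t\le1$, so $\phi$ is $2\varepsilon_k$-smooth there. If $\phi'(0)>0$, the inequality $\phi(t)\ge P(x_*)$ at $t=-\phi'(0)/(2\varepsilon_k)$ gives $\phi'(0)\le2\sqrt{\varepsilon_k\eta}$. So in all cases $\phi(1)-P(x_*)\le\eta+2\sqrt{\varepsilon_k\eta}+\varepsilon_k$. Take expectations and use Jensen's inequality.
\end{proof}

\section{Lower bounds}
In this section algorithms may be randomized, may query dense points, and have unlimited computing power. The three theorems are proved in Appendix \ref{appB}.

\subsection{Lower bounds for strongly convex problems}
Fix $n\ge1$, $\lambda\ge0$, $\kappa>1$ and $s\le k\le d$. Let $\mathcal F$ be the class of instances that satisfy Assumptions \ref{a1} and \ref{a2} with $N=d$, $\mu=1$ and $L_i=L=\kappa$.

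\begin{thm}\label{low}
Let $\rho\in(0,1]$. Let the integer $r\ge0$ and the real $\gamma>0$ satisfy $r+\gamma\le\rho s$ and
\begin{equation}\label{cond}
k<\rho s+(\kappa-1)\frac{(\rho s-r-\gamma)^2}{\rho s}.
\end{equation}
Suppose that on every instance in $\mathcal F$, an algorithm makes at most $M$ oracle calls and returns a $\rho$-solution in $\Sigma_k$ with probability at least $p$. Then
\[
M+1\ \ge\ p\binom s{r+1}^{-1}\Big(\frac{\gamma^2d}{s^2k}\Big)^{r+1}.
\]
\end{thm}

Let $M_\rho(d)$ be the least $M$ for which such an algorithm exists with $p=1/2$. In the next statement, constants may depend on everything except $d$.

\begin{cor}[exact threshold]\label{threshold}
Let $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\rho<k/(\kappa s)$, then $M_\rho(d)=O(1)$. If $\rho>k/(\kappa s)$, then $M_\rho(d)=\Omega(d)$.
\item[(b)] If $k\le(1-\delta)\rho\kappa s$ with $\delta\in(0,1)$, and $c=\delta\rho/4$, then $M_\rho(d)+1\ge\frac12\big(c^3d/(ek)\big)^{\lceil cs\rceil}$.
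\item[(c)] Let $k<\kappa s$ and $\varphi=(k-s)/((\kappa-1)s)$. For every $\rho$ close enough to $1$,
\[
\Omega\big(d^{\lceil s(1-\sqrt\varphi)\rceil}\big)\le M_\rho(d)\le O\big(d^{\lceil s(1-\varphi)\rceil}\big).
\]
\end{enumerate}
\end{cor}
By (a), $M_\rho(d)$ is bounded in $d$ for every $\rho<1$ if and only if $k\ge\lceil\kappa s\rceil$. By (b), the cost is already exponential in $s$ when $d$ is a large constant multiple of $k$. The exponents in (c) are within a factor of two. They coincide for $k=s$, where enumerating all supports is optimal for every $\kappa>1$.

\begin{proof}
Lemma \ref{init} shows that $P(0)-P(x)\le\kappa(k/s)\Delta$ on $\Sigma_k$. So a method with expected decrease at least $(\rho+\eta)\Delta$, where $\eta>0$, returns a $\rho$-solution with probability at least $\eta s/(\kappa k)$. The best of $O(1)$ independent runs succeeds with probability $1/2$. It therefore suffices to prove the upper bounds in expectation.

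(a) For the upper bound, use Theorem \ref{main} with small $\delta$ and large $T$. For the lower bound, (\ref{cond}) holds with $r=0$ and small $\gamma$.

(b) Take $r=\lceil cs\rceil-1$ and $\gamma=cs$. Then $r+\gamma<\delta\rho s/2$, so the right side of (\ref{cond}) exceeds $(1-\delta)\rho\kappa s$. Finally, $\binom s{r+1}\le(e/c)^{r+1}$.

(c) The integer $r=\lceil s(1-\sqrt\varphi)\rceil-1$ satisfies $k<s+(\kappa-1)(s-r)^2/s$. Hence (\ref{cond}) holds for $\rho$ near $1$ and small $\gamma$, which gives the lower bound.

For the upper bound, take instead $r=\lceil s(1-\varphi)\rceil$, so that $k-r\ge\kappa(s-r)$. For each set $J$ of $r$ coordinates, consider $P(x)+\mu\Omega_{s-r}(x_{J^c})$. When $r=s$, the last term means the constraint $x_{J^c}=0$. This objective is the sum of the convex $L$-smooth function $F-\frac\mu2\|\cdot\|^2$ and an explicit convex function. After $m$ proximal gradient steps from $0$, its value exceeds its value at any point $z$ by at most $L\|z\|^2/(2m)$. For some $J$ its value at $x_*$ is $P(x_*)$, and $L\|x_*\|^2/2\le4\kappa^2\Delta$ by Lemma \ref{init}. Apply $\Rd_{k-r}$ to the coordinates outside $J$. By Lemma \ref{omega}, this raises $P$ in expectation by at most $L\Omega_{k-r}(x_{J^c})\le\mu\Omega_{s-r}(x_{J^c})$. Return the best of the $\binom dr$ results.
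\end{proof}

For matrices, going one below the threshold already costs exponentially many calls.
\begin{thm}\label{lowrank}
In the matrix setting, let $\rho\in(0,1]$ and $k<\rho\kappa s$. Choose $\gamma\in(0,\rho s]$ so that (\ref{cond}) holds with $r=0$, and let $d\ge4s^2k/\gamma^2$. Then an algorithm as in Theorem \ref{low} satisfies
\[
M+1\ge\frac ps\exp\Big(\frac{(d-1)\gamma^2}{32s^2k}\Big).
\]
\end{thm}

\subsection{Lower bound for non-strongly convex problems}
\begin{thm}\label{lowns}
Let $k\ge s$, $d\ge2k$ and $\delta\in(0,1)$. Consider the instances of Theorem \ref{upns} with $L_i=L$. Suppose that on each of them, an algorithm makes at most $M$ oracle calls and returns, with probability at least $p$, a point $x\in\Sigma_k$ with $P(x)-P(x_*)<(1-\delta)^2\varepsilon_k$. Then $M+1\ge p\exp(\delta^2s/8)$.
\end{thm}
The instances in the proof have dense minimizers as well as a sparse one. The theorem makes no claim about problems whose minimizer is unique.

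\section{Conclusion and future work}
A gradient method needs $\lceil\kappa s\rceil$ nonzeros to compete with $s$-sparse vectors at a dimension-free cost, and this number suffices. Slightly above the threshold, sparsity is compatible with acceleration and variance reduction, even under restricted assumptions.

Some questions remain open. Corollary \ref{threshold}(c) determines the exponent of $d$ below the threshold only up to a factor of two. Our hard instances are not quadratic, so they do not determine the best constant for polynomial-time least squares. RoDA also needs to know $\mu$ and the smoothness constants, and we have not tested it numerically.

\appendix
\section{Proof of Theorem \ref{main}}\label{appA}
We begin with some consequences of (\ref{params}). We have $\tau\le\sigma/\mu\le1/4$, and
\[
\frac{\bar L\tau}\sigma=\min\Big\{\bar\kappa,\sqrt{\frac{n\bar L}{20\sigma}}\Big\}\ge\frac1{\sqrt5}.
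\]
Hence $s\le h\le45\bar L\tau s/\sigma\le45\bar\kappa s$. Also $K\ge2s$ and $K+2h\le167\bar\kappa s/\delta$, so $\Sigma_{K+2h}\subseteq\Sigma_N$. Every query point lies in $\Sigma_{K+h}$. Moreover,
\begin{equation}\label{consts}
7\bar L\tau^2\le\frac{3n\sigma}8,\qquad
\frac{14\bar L\tau^2s}h\le\frac{\tau\sigma}3,\qquad
\nu:=\frac{4Lhs}{K^2}\le\frac{180}{361}\tau\sigma\le\frac{\tau\sigma}2 .
\end{equation}
The algorithm has finitely many possible trajectories, so all expectations below are finite.

The first lemma collects the properties of $\Omega_m$ and of rounding.
\begin{lem}\label{omega}
\begin{enumerate}
\item[(a)] The function $\|\cdot\|_{(s)}^2$ is convex, and $\Omega_m\le(s/m)\Omega$ for all real $m\ge s$.
\item[(b)] If $z\in\Sigma_{K+h}$, then $\Omega_K(z)\le(4hs/K^2)\Omega(z)$.
\item[(c)] Let $m\ge s$ be an integer and $Z=\Rd_m(z)$. Then
\[
\E Z=z,\quad\E\|Z\|_1=\|z\|_1,\quad\E\|Z-z\|^2=2\Omega_m(z),\quad\E\|Z\|_{(s)}^2\le\|z\|_{(s)}^2 .
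\]
\item[(d)] With $Z$ as in (c), for any $x$ and any $a\in[0,1]$,
\[
\E\,\Omega((1-a)x+aZ)\le(1-a)\Omega(x)+a\Omega(z)+\tfrac12a(1-a)\|x-z\|^2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The function $z_j^2/p_j$ is jointly convex, and the constraints in (\ref{ksupp}) are linear in $(p,m)$. So $\|z\|_{(m)}^2$ is jointly convex in $(z,m)$. Let $\theta$ be optimal weights for $s$, and let $t=m/s\ge1$. Put
\[
p_j=\frac{t\theta_j}{1+(t-1)\theta_j}.
\]
Then $p_j\le\min\{1,t\theta_j\}$, so $p$ is feasible for $m$. On the support of $z$ we have $1/p_j-1=(1/\theta_j-1)/t$. Multiply by $z_j^2/2$ and sum.

(b) The function $m\mapsto\Omega_m(z)$ is convex and vanishes at $K+h$. Therefore
\[
\Omega_K(z)\le\frac h{K/2+h}\,\Omega_{K/2}(z)\le\frac{2h}K\cdot\frac{2s}K\,\Omega(z).
\]

(c) We may assume $z\notin\Sigma_m$. Each $p_j$ in (\ref{probs}) minimizes $z_j^2/p+c_m^2p$ over $[0,1]$, so these weights are optimal in (\ref{ksupp}). The three equalities follow coordinate by coordinate.

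Likewise $\theta_j=\min\{1,|z_j|/c_s\}$ is optimal for $s$, and $c_s\ge c_m$. Let $\Theta_j=\theta_j/p_j$ if $j$ is selected, and $\Theta_j=0$ otherwise. If $p_j=1$, then $\Theta_j=\theta_j$. On $I=\{j:0<p_j<1\}$ the ratio $\theta_j/p_j$ equals the constant $c_m/c_s\le1$, and exactly $\sum_{j\in I}p_j$ elements of $I$ are selected. Thus $\Theta\in[0,1]^d$ and $\sum_j\Theta_j=\sum_j\theta_j=s$. It follows that
\[
\E\|Z\|_{(s)}^2\le\E\sum_jZ_j^2/\Theta_j=\sum_jz_j^2/\theta_j=\|z\|_{(s)}^2 .
\]

(d) Let $Y=(1-a)x+aZ$. By (a) and (c), $\E\|Y\|_{(s)}^2\le(1-a)\|x\|_{(s)}^2+a\|z\|_{(s)}^2$. Subtract
\[
\E\|Y\|^2\ge\|\E Y\|^2=(1-a)\|x\|^2+a\|z\|^2-a(1-a)\|x-z\|^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{init}
Let $b_j=(|\nabla_jF(0)|-\lambda)_+$ and $B=\|b\|_{[s]}$. Then $B^2\le2L\Delta$, and
\[
\ip{\nabla F(0)}z+\lambda\|z\|_1\ge-B\|z\|_{(s)}\qquad\text{for all }z.
\]
In addition, $\|x_*\|\le2B/\mu$, and $P(0)-P(x)\le\kappa(k/s)\Delta$ for $x\in\Sigma_k\cap\Sigma_N$.
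\end{lem}
\begin{proof}
Set $x_j=-\mathrm{sign}(\nabla_jF(0))b_j/L$ on the $s$ largest entries of $b$, and $x_j=0$ elsewhere. Smoothness gives $P(x)\le P(0)-B^2/(2L)$, which is the first claim. With $\theta$ optimal in (\ref{ksupp}) for $m=s$,
\[
-\ip{\nabla F(0)}z-\lambda\|z\|_1\le\sum_jb_j|z_j|\le\Big(\sum_j\theta_jb_j^2\Big)^{1/2}\|z\|_{(s)}\le B\|z\|_{(s)} .
\]
For $x\in\Sigma_k\cap\Sigma_N$, strong convexity and $\|b\|_{[k]}^2\le(k/s)B^2$ give
\[
P(0)-P(x)\le\sqrt{k/s}\,B\|x\|-\tfrac\mu2\|x\|^2\le\frac{kB^2}{2\mu s}\le\kappa(k/s)\Delta .
\]
The first of these inequalities, with $k=s$ and $x=x_*$, bounds $\|x_*\|$.
\end{proof}

The assumptions control the gradient noise only in sparse directions, whereas the $v_t$ may be dense. The next lemma deals with this.
\begin{lem}\label{noise}
In stage $\ell$, let $\zeta_t=g_t-\nabla F(u_t)$. Conditionally on everything that precedes the draw of $i$,
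\[
\E\zeta_t=0,\qquad\E\|\zeta_t\|_{[2h]}^2\le8\bar LD_F(\tilde x_{\ell-1},u_t).
\]
Furthermore, all vectors $\zeta,v,v'$ satisfy
\[
|\ip\zeta{v'-v}|\le\|\zeta\|_{[2h]}\big(\|v'-v\|^2+2\Omega_h(v)+2\Omega_h(v')\big)^{1/2}.
\]
\end{lem}
\begin{proof}
Write $x=\tilde x_{\ell-1}$ and $u=u_t$. Let $a_i=\|\nabla f_i(x)-\nabla f_i(u)\|_{[2h]}$, attained at the unit vector $e\in\Sigma_{2h}$. The point $x'=x-(a_i/L_i)e$ lies in $\Sigma_{K+2h}$, so
\[
0\le D_{f_i}(x',u)=D_{f_i}(x,u)+\ip{\nabla f_i(x)-\nabla f_i(u)}{x'-x}+D_{f_i}(x',x)\le D_{f_i}(x,u)-\frac{a_i^2}{2L_i}.
\]
Hence $\xi=(\nabla f_i(u)-\nabla f_i(x))/(nq_i)$ satisfies
\[
\E\|\xi\|_{[2h]}^2=\frac1n\sum_i\frac{\bar L}{L_i}a_i^2\le2\bar LD_F(x,u).
\]
Since $\zeta_t=\xi-\E\xi$, the triangle and Jensen inequalities give $\E\|\zeta_t\|_{[2h]}^2\le4\E\|\xi\|_{[2h]}^2$.

For the last claim, take independent roundings $V=\Rd_h(v)$ and $V'=\Rd_h(v')$. Then $V'-V\in\Sigma_{2h}$, and therefore
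\[
|\ip\zeta{v'-v}|=|\E\ip\zeta{V'-V}|\le\|\zeta\|_{[2h]}(\E\|V'-V\|^2)^{1/2}.
\]
Now apply Lemma \ref{omega}(c).
\end{proof}

Next we set up the estimate sequence. For a point $u$, let
\[
M_u(z)=F(u)+\ip{\nabla F(u)}{z-u}+\frac\mu2\|z-u\|^2+\lambda\|z\|_1+(\mu-\sigma)\Omega(z).
\]
Up to a constant, $M_u(z)$ equals $\ip{\nabla F(u)-\mu u}z+\psi(z)$. For $u\in\Sigma_N$ we have $M_u(x_*)\le P(x_*)$, because $\Omega(x_*)=0$. Start from the function $M_0$. At step $t$ of stage $\ell$, put
\[
\Phi_t(z)=\Phi_{t-1}(z)+w_\ell\big[M_{u_t}(z)+\ip{\zeta_t}{z-v_{t-1}}\big],
\]
where $\Phi_0$ is the last function of the preceding stage. The minimizer of $\Phi_t$ is $v_t$, and we denote the minimum by $\Phi_t^*$. The total weight after stage $\ell$ is $A_\ell=(1-\tau)^{-\ell}$, and $w_\ell=\tau A_\ell/n$. Evaluating at $x_*$ and using $\E\zeta_t=0$, we obtain
\begin{equation}\label{lowermodel}
\E\Phi_n^*\le A_\ell P(x_*)\qquad\text{at the end of stage }\ell .
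\end{equation}
Let $\beta=\mu-2\sigma\ge\mu/2$ and $Q=P+\beta\Omega$. The main lemma bounds the progress of one step.

\begin{lem}\label{step}
At step $t$ of stage $\ell$, let $y=(1-\tau)\tilde x_{\ell-1}+\tau\Rd_h(v_t)$, with a fresh rounding. Then
\[
\frac1n\E\big[A_\ell Q(y)-A_{\ell-1}Q(\tilde x_{\ell-1})\big]\le\E[\Phi_t^*-\Phi_{t-1}^*]+\frac{\sigma w_\ell}3\E[\Omega(v_{t-1})-2\Omega(v_t)].
\]
\end{lem}
\begin{proof}
Write $x=\tilde x_{\ell-1}$, $u=u_t$ and $v=v_t$. Let $V$ be the rounding of $v_{t-1}$ used in $u$, and put
\[
W=\|v-v_{t-1}\|^2+2\Omega_h(v)+2\Omega_h(v_{t-1}).
\]
Let $\E'$ average over the fresh rounding only. We have $y-u=\tau(\Rd_h(v)-V)$ and $y,u\in\Sigma_N$. Smoothness gives
\begin{align*}
\E'F(y)\le{}&(1-\tau)[F(x)-D_F(x,u)]+\tau[F(u)+\ip{\nabla F(u)}{v-u}]\\
&+\frac{L\tau^2}2\big(\|v-V\|^2+2\Omega_h(v)\big).
\end{align*}
The last term has expectation at most $L\tau^2\E W$, since $\|v-V\|^2\le2\|v-v_{t-1}\|^2+2\|V-v_{t-1}\|^2$. By Lemma \ref{omega}(c) and (d),
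\begin{align*}
\E'\|y\|_1&\le(1-\tau)\|x\|_1+\tau\|v\|_1,\\
\E'\Omega(y)&\le(1-\tau)\Omega(x)+\tau\Omega(v)+\tfrac12\tau(1-\tau)\|x-v\|^2 .
\end{align*}
To absorb the last square, apply $a\|v-u\|^2+b\|x-u\|^2\ge\frac{ab}{a+b}\|x-v\|^2$ with $a=\tau$ and $b=(1-\tau)/2$. Since $\beta\le\mu(1-\tau)\le\mu/(1+\tau)$,
\begin{align*}
\frac\beta2\tau(1-\tau)\|x-v\|^2&\le\frac{\tau\mu}2\|v-u\|^2+\frac{(1-\tau)\mu}4\|x-u\|^2\\
&\le\frac{\tau\mu}2\|v-u\|^2+\frac{1-\tau}2D_F(x,u).
\end{align*}
Combining these bounds and using $(1-\tau)/2\ge3/8$, we get
\begin{equation}\label{e1}
\E[Q(y)-(1-\tau)Q(x)]\le\E\Big[\tau M_u(v)-\tau\sigma\Omega(v)-\frac38D_F(x,u)+L\tau^2W\Big].
\end{equation}

The function $\Phi_{t-1}$ is $\sigma A_{\ell-1}$-strongly convex and is minimized at $v_{t-1}$. Hence
\begin{equation}\label{e2}
\frac n{A_\ell}(\Phi_t^*-\Phi_{t-1}^*)\ge\tau M_u(v)+\tau\ip{\zeta_t}{v-v_{t-1}}+\frac{3n\sigma}8\|v-v_{t-1}\|^2 .
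\end{equation}
By Lemma \ref{noise} and Young's inequality,
\begin{equation}\label{e3}
-\tau\E\ip{\zeta_t}{v-v_{t-1}}\le\E\Big[\frac{\|\zeta_t\|_{[2h]}^2}{24\bar L}+6\bar L\tau^2W\Big]\le\E\Big[\frac13D_F(x,u)+6\bar L\tau^2W\Big].
\end{equation}
From (\ref{e1})--(\ref{e3}) and $D_F(x,u)\ge0$,
\[
\E\Big[Q(y)-(1-\tau)Q(x)-\frac n{A_\ell}(\Phi_t^*-\Phi_{t-1}^*)\Big]\le\E\Big[7\bar L\tau^2W-\frac{3n\sigma}8\|v-v_{t-1}\|^2-\tau\sigma\Omega(v)\Big].
\]
By (\ref{consts}) and $\Omega_h\le(s/h)\Omega$, the right side is at most $\frac{\tau\sigma}3\E[\Omega(v_{t-1})-2\Omega(v)]$. Multiply by $A_\ell/n=w_\ell/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\omega_\ell=\E\Omega(\tilde x_\ell)$. We first account for the step $\tilde x_\ell=\Rd_K(y_\ell)$. Since $y_\ell\in\Sigma_{K+h}$, smoothness and Lemma \ref{omega} give
\[
\E[P(\tilde x_\ell)\mid y_\ell]\le P(y_\ell)+L\Omega_K(y_\ell)\le P(y_\ell)+\nu\Omega(y_\ell),\qquad
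\E[\Omega(\tilde x_\ell)\mid y_\ell]\le\Omega(y_\ell).
\]
Adding $\beta-\nu\ge0$ times the second inequality to the first, we find
\begin{equation}\label{prune}
\E Q(\tilde x_\ell)\le\E Q(y_\ell)+\nu\omega_\ell .
\end{equation}

Now sum Lemma \ref{step} over all steps of stages $1,\dots,\ell$. Because $t_j$ is uniform and independent of the inner loop, the left sides in stage $j$ add up to $\E[A_jQ(y_j)-A_{j-1}Q(\tilde x_{j-1})]$. Consecutive weights have ratio at most $4/3$, and $w_1\le1$. So the terms containing $\Omega(v_t)$ add up to at most $\sigma\Omega(v^\circ)$, where $v^\circ$ minimizes $M_0$. With (\ref{lowermodel}) and (\ref{prune}), this yields
\begin{equation}\label{summed}
A_\ell\big(\E Q(\tilde x_\ell)-P(x_*)\big)\le\big[P(0)-M_0(v^\circ)+\sigma\Omega(v^\circ)\big]+\nu\sum_{j=1}^\ell A_j\omega_j .
\end{equation}
We have $\frac\mu2\|z\|^2+\beta\Omega(z)\ge\frac\mu4\|z\|_{(s)}^2$. By Lemma \ref{init}, the bracket is therefore at most
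\[
B\|v^\circ\|_{(s)}-\frac\mu4\|v^\circ\|_{(s)}^2\le\frac{B^2}\mu\le2\kappa\Delta .
\]

Let $\alpha=\beta-2\sigma=(1-\delta)\mu$, and define
\[
G_\ell=\E[P(\tilde x_\ell)+\alpha\Omega(\tilde x_\ell)]-P(x_*),\qquad
Y_\ell=2\kappa\Delta+\nu\sum_{j=1}^{\ell-1}A_j\omega_j .
\]
As $\nu\le\sigma$, inequality (\ref{summed}) implies $A_\ell G_\ell+\sigma A_\ell\omega_\ell\le Y_\ell$. If $G_1,\dots,G_T$ are all positive, then $Y_{\ell+1}\le(1+\nu/\sigma)Y_\ell\le(1+\tau/2)Y_\ell$, and so
\[
G_T\le2\kappa\Delta(1+\tau/2)^T(1-\tau)^T\le2\kappa\Delta e^{-\tau T/2}.
\]
Thus, whether or not they are all positive, some $\ell\le T$ has $G_\ell\le2\kappa\Delta e^{-\tau T/2}$.

Fix this $\ell$ and write $x=\tilde x_\ell$. The function $P$ is convex on the segment $[0,x]\subseteq\Sigma_N$, and $\rho_kLs/k\le\alpha$. By smoothness and Lemma \ref{omega},
\[
\E[P(\hat x_\ell)\mid x]\le P(\rho_kx)+L\rho_k^2\Omega_k(x)\le(1-\rho_k)P(0)+\rho_k\big[P(x)+\alpha\Omega(x)\big].
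\]
Since $P(\hat x)\le P(\hat x_\ell)$, we conclude that $\E[P(0)-P(\hat x)]\ge\rho_k(\Delta-G_\ell)$.
\end{proof}

\section{Proofs of Theorems \ref{low}, \ref{lowrank} and \ref{lowns}}\label{appB}
All three proofs attach a hidden point to a known convex set. Let $C$ be compact and convex, with support function $h_C(u)=\max_{y\in C}\ip uy$. Fix a differentiable function $g$ and a number $a>0$. Define
\[
F_\circ=g+\frac a2\mathrm{dist}(\cdot,C)^2,\qquad
F_z=g+\frac a2\mathrm{dist}\big(\cdot,\mathrm{conv}(C\cup\{z\})\big)^2 .
\]
Half the squared distance to a closed convex set is convex and $1$-smooth. Its gradient at $x$ is $x$ minus the projection of $x$. In each instance all $n$ components are equal. We write $P_\circ$ and $P_z$ for the corresponding objectives.

\begin{lem}\label{hide}
Let $z$ be random, with $\Pr(\ip uz>h_C(u))\le\pi$ for every fixed $u$. Run an algorithm with at most $M$ oracle calls on $F_z$. With probability at least $1-(M+1)\pi$, its output $x$ satisfies $P_z(x)=P_\circ(x)$.
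\end{lem}
\begin{proof}
Fix the random choices of the algorithm and run it on $F_\circ$. Its queries and its output form at most $M+1$ points, none of which depends on $z$. Let $x$ be one of them, let $y$ be its projection onto $C$, and let $u=x-y$. Then $h_C(u)=\ip uy$. If $\ip uz\le h_C(u)$, then $\ip{x-y}{y'-y}\le0$ for all $y'\in\mathrm{conv}(C\cup\{z\})$. In that case $y$ is also the projection onto the larger set, so $F_z$ and $F_\circ$ have the same value and gradient at $x$. By a union bound, this holds at all the points with probability at least $1-(M+1)\pi$. On this event the two runs coincide, by induction on the calls.
\end{proof}

In each application we show that a point $x\in\Sigma_k$ with $P_z(x)=P_\circ(x)$ is not a successful output. The lemma then gives $p\le(M+1)\pi$. We write $\one$ for the all-ones vector and $\one_S$ for the indicator of $S$. The unit balls of $\|\cdot\|_1$ and $\|\cdot\|$ are $\mathbb B_1$ and $\mathbb B_2$.

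\begin{proof}[Proof of Theorem \ref{low}]
Define the convex differentiable function
\[
H(w)=\frac{w^2+(\kappa-1)(w-r-\gamma)_+^2}{2k},
\]
and let $b=H'(\rho s)>0$. Condition (\ref{cond}) says that $H(\rho s)>\rho s/2$. Take
\[
C=r\mathbb B_1+\frac\gamma{\sqrt k}\mathbb B_2,\qquad g(x)=\frac12\|x\|^2-(b+\lambda)\ip\one x,\qquad a=\kappa-1 .
\]
Let $z=\one_S$ for a uniformly random set $S$ of $s$ coordinates. These instances belong to $\mathcal F$. They satisfy $P_z(0)=0$ and $P_z(z)=s/2-bs\ge-\Delta$.

Let $x\in\Sigma_k$ have support $J$, and let $w=\|x\|_1$. Every $y\in C$ has $\|y_J\|_1\le r+\gamma$, so $w\le\sqrt k\|x-y\|+r+\gamma$. Also $\|x\|^2\ge w^2/k$ and $\ip\one x\le w$. Therefore
\[
P_\circ(x)\ge H(w)-bw\ge H(\rho s)-b\rho s>\rho(s/2-bs)\ge-\rho\Delta .
\]
So $x$ is not a $\rho$-solution if $P_z(x)=P_\circ(x)$.

It remains to bound $\pi$. Fix $u$, and let $I=\{j:|u_j|>\gamma\|u\|/(s\sqrt k)\}$. Then $|I|\le s^2k/\gamma^2$. If $|I\cap S|\le r$, then
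\[
\ip uz\le r\|u\|_\infty+\frac\gamma{\sqrt k}\|u\|=h_C(u).
\]
Generate $S$ by $s$ draws without replacement. Any $r+1$ specified draws all fall in $I$ with probability at most $(|I|/d)^{r+1}$. Hence we may take
\[
\pi=\binom s{r+1}\Big(\frac{s^2k}{\gamma^2d}\Big)^{r+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowrank}]
Use the preceding construction with $r=0$, and replace $\one$ by the identity matrix. Let $z=\sum_{i=1}^se_ie_i^\top$ for a uniformly random orthonormal frame $e_1,\dots,e_s$. We have $\mathrm{tr}\,z=\|z\|_1=\|z\|^2=s$. A matrix $x$ of rank at most $k$ satisfies $\mathrm{tr}\,x\le\|x\|_1\le\sqrt k\|x\|$, and $\mathrm{dist}(x,C)=(\|x\|-\gamma/\sqrt k)_+$. So the bounds on $P_z(z)$ and $P_\circ(x)$ are unchanged.

Fix $u$ with $\|u\|=1$, and put $\eta=\gamma/(s\sqrt k)$. If $\ip uz>h_C(u)=s\eta$, then $e_i^\top ue_i>\eta$ for some $i$. On the unit sphere, the function $e\mapsto e^\top ue$ is $2$-Lipschitz, and its mean is $\mathrm{tr}(u)/d\le d^{-1/2}\le\eta/2$. A $1$-Lipschitz function on the unit sphere of $\R^d$ exceeds its mean by $t$ with probability at most $\exp(-(d-1)t^2/2)$ \cite{Led}. Thus we may take $\pi=s\exp(-(d-1)\eta^2/32)$.
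\end{proof}

\begin{proof}[Proof of Theorem \ref{lowns}]
The construction works for every $L>0$ and $\lambda\ge0$, so after rescaling $x$ we may assume $D=\sqrt s$. We may also assume $d=2k$, by letting $F$ ignore the other coordinates. Take
\[
C=\frac s{2k}\one+\frac{\delta s}2\mathbb B_1,\qquad g(x)=-\lambda\ip\one x,\qquad a=L,
\]
and let $z=\one_S$ for a uniformly random set $S$ of $s$ coordinates. Then $P_z\ge0$ and $P_z(z)=0$. So $z$ is an $s$-sparse minimizer of norm $D$.

A vector $x\in\Sigma_k$ vanishes on some set $J$ of $k$ coordinates. Every $y\in C$ has $\sum_{j\in J}y_j\ge(1-\delta)s/2$. It follows that
\[
P_\circ(x)\ge\frac L2\cdot\frac{(1-\delta)^2s^2}{4k}=(1-\delta)^2\varepsilon_k .
\]
Finally, $h_C(u)=\E\ip uz+\frac{\delta s}2\|u\|_\infty$. The quantity $\ip uz$ is a sum of $s$ draws without replacement from numbers in $[-\|u\|_\infty,\|u\|_\infty]$. Hoeffding's inequality, which also holds without replacement \cite{H}, gives $\pi=\exp(-\delta^2s/8)$.
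\end{proof}

\end{document}
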